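# Tight Approximation Ratios for the Gas Station Problem with a One-Breakpoint All-Units Discount in Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lot sizing with an all-units discount can be read as refueling a car along a fixed road. We ask what happens when the driver also chooses the road. We are given a directed network, a tank of capacity $B$, a limit $\Delta$ on the number of stops, and stations that discount every purchase of at least $Q$ units. Fuel cannot be discarded. Assuming $\mathrm P\ne\mathrm{NP}$, we determine for every fixed rational $B/Q\ge1$ how well the cheapest trip can be approximated in time polynomial in the input size and $\Delta$. For $B<2Q$, no constant factor is achievable. The threshold is $3/2$ for $B=2Q$ and $5/4$ for $2Q<B<3Q$: every larger factor is achievable and every smaller one is NP-hard. For $B\ge3Q$ the problem is NP-hard but has a fully polynomial approximation scheme, even without a stop limit. With non-increasing prices, such a scheme exists exactly when $B\ge2Q$.

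## 1 Introduction

Suppliers often lower the price of an entire order once it reaches a breakpoint $Q$. A buyer with limited storage can accept this offer only if there is room for the order. Surplus stock can therefore be a liability even when holding it is free.

Papadopoulos [1] gave an $O(n\log n)$ algorithm for lot sizing with such a discount and non-increasing prices. He describes the problem as refueling along a road, and his algorithm rests on a lemma saying that only fuel levels up to $2Q$ matter. The description is borrowed from the gas station problem of Khuller, Malekian and Mestre [2], where the route is chosen in a network but there are no discounts. Both problems are solvable in polynomial time (Table 1).

Here we study their combination, which to our knowledge has not been considered. Its approximability turns out to be a step function of the number of discounted orders that fit in the tank.

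| Reference | Route | Prices and capacity | Result |
|---|---|---|---|
| Down et al. [3] | fixed | discount, non-increasing prices, bounded storage | exact, $O(n^2)$ |
| Papadopoulos [1] | fixed | discount, non-increasing prices, variable storage | exact, $O(n\log n)$ |
| Papadopoulos [4] | fixed | discount, arbitrary prices, variable storage | exact, $O(n^3)$ |
| Papadopoulos [5] | fixed | discount, arbitrary prices, unlimited storage | exact, $O(n\log n)$ |
| Khuller et al. [2] | chosen | no discount | exact, $O(\Delta n^2\log n)$ |
| Papadopoulos and Christofides [6] | chosen | no discount | exact, $O(\Delta n^2+n^2\log n)$ |
| This paper | chosen | discount, arbitrary prices, constant tank | Table 2 |

*Table 1: Related results. Here $n$ counts periods or vertices.*

Li, Ou and Hsu [7] study all-units discounts on a fixed route when stock may be resold or discarded. Merting, Schwan and Strehler [8] approximate routes for electric vehicles with charging functions. The difficulty in our setting is a minimum purchase combined with a ban on discarding.

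### 1.1 Problem analogy

Stops correspond to ordering periods, fuel to inventory, and distances to demands. Choosing a route means choosing one of many possible demand sequences. As in [1], the capacity is *hard*: it applies immediately after refueling. As in [2], the capacity is constant and there are no holding costs.

A car that arrives with more than $B-Q$ units cannot take the discount. A longer road can therefore be cheaper than a shorter one, and we allow any walk between consecutive stops.

### 1.2 A brief description of the result

| Fixed rational $\beta=B/Q$ | Arbitrary prices | Non-increasing prices |
|---|---|---|
| $1\le\beta<2$ | no factor $2^{n^c}$, for any fixed $c$ | no factor $2^{n^c}$, for any fixed $c$ |
| $\beta=2$ | threshold $3/2$ | NP-hard, FPTAS |
| $2<\beta<3$ | threshold $5/4$ | NP-hard, FPTAS |
| $\beta\ge3$ | NP-hard, FPTAS | NP-hard, FPTAS |

*Table 2: Approximability in directed networks, in time polynomial in the input size and $\Delta$, unless $\mathrm P=\mathrm{NP}$. FPTAS means fully polynomial-time approximation scheme.*

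The lower bounds hold in acyclic networks without a stop limit, and the FPTAS needs no stop limit either. We also show that, with a bounded number of distinct discounted prices, the problem is exactly solvable in polynomial time for $\beta\ge3$. For every $1\le\beta<3$ it is NP-hard with at most two such prices.

When $B\ge3Q$, we prove that discarding fuel would never save money, and cost rounding in the style of Hassin [9] then applies. When $2Q\le B<3Q$, we round the distance between stops upward. This fails only for a stretch that uses almost the whole tank, which must be rounded downward and leaves a tiny surplus. Removing the surplus may cost a constant fraction of the neighboring purchases. However, it can be removed either before or after the stretch, and alternating between the two choices halves the loss.

## 2 Organization of the Paper

Sections 3 and 4 give the model and terminology. Section 5 proves the structural lemmas. Section 6 presents and analyzes the algorithms. Section 7 proves the matching lower bounds, and Section 8 concludes.

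## 3 Problem Definition

An instance consists of:

- a directed graph with $n$ vertices and positive integer arc lengths, where parallel arcs are allowed;
- a set of vertices called *stations*, a start station $s$, and a destination $t\ne s$;
- integers $B\ge Q\ge1$ and a stop limit $\Delta$;
- rational prices $0<p_2(v)\le p_1(v)$ at each station $v$.

All numbers except $\Delta$ are written in binary. Buying $x$ units at $v$ costs
$$
c_v(x)=\begin{cases}p_1(v)\,x,&x<Q,\\ p_2(v)\,x,&x\ge Q.\end{cases}
$$

A *plan* has $k\le\Delta$ *stops* at stations $v_1=s,v_2,\dots,v_k$, with purchases $x_i\ge0$. Its $i$-th *leg* is a nonempty walk of length $\ell_i$ from $v_i$ to $v_{i+1}$, where $v_{k+1}=t$. The fuel levels $a_i$ on arrival and $z_i$ on departure must satisfy
$$
a_1=0,\qquad z_i=a_i+x_i\le B,\qquad a_{i+1}=z_i-\ell_i\ge0 .
$$
The objective is to minimize $\sum_i c_{v_i}(x_i)$, and $\mathrm{OPT}$ denotes the minimum. Feasibility does not depend on prices and can be tested with shortest paths, so we assume it. In an acyclic network, $\Delta=n$ imposes no restriction.

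Prices are *non-increasing* if $p_j(v)\le p_j(u)$ for $j=1,2$ whenever station $v$ is reachable from station $u$.

## 4 Preliminary Definitions

**Definition 4.1 (Tiers and slack).** Stop $i$ is *discounted* if $x_i\ge Q$ and *regular* otherwise. Its unit price $\pi_i$ is $p_2(v_i)$ or $p_1(v_i)$, and its *slack* is $x_i-Q$ or $x_i$, respectively. To *trim* a stop is to lower its purchase by at most its slack, which never raises the cost. To *cancel* a discounted stop is to lower its purchase to zero.

**Definition 4.2 (Tight legs).** Leg $i$ is *tight* if it starts full ($z_i=B$) or ends empty ($a_{i+1}=0$).

**Definition 4.3 (Spilling).** A *spilling plan* is defined like a plan, except that $z_i=\min\{B,a_i+x_i\}$. The overflow is paid for and lost. An instance is *roomy* if $B\ge3Q$, or if $B\ge2Q$ and prices are non-increasing.

A spilling plan stays feasible when a purchase is increased or a leg is shortened.

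**Definition 4.4 (Menus).** A *$\delta$-menu* lists, for each ordered pair of vertices $u,v$, some nonempty $u$–$v$ walks of length at most $B$, with the following property. Let $I\subseteq(-\infty,B]$ be a closed interval of length $\delta$. If $I$ contains the length of a nonempty $u$–$v$ walk, then it contains the length of a listed one.

This adapts to walks the two-sided approximation of subset sums due to Kellerer et al. [10] and Bringmann and Nakos [11].

Throughout, $0<\varepsilon\le1$, and $C$ satisfies $\mathrm{OPT}\le C\le2\,\mathrm{OPT}$. With prices scaled to integers we have $1\le\mathrm{OPT}\le\Delta B\max_v p_1(v)$. The algorithms therefore try polynomially many powers of two for $C$ and keep the best plan found.

## 5 Key Properties and Lemmas

We begin with a standard extreme-point argument; compare [2, 4].

**Observation 5.1.** *Fix the stops, the legs and the tier of each stop, with $0\le x_i\le Q$ in the regular tier. The feasible purchases form a polytope with integral vertices. At a vertex, any two stops whose purchases are neither $0$ nor $Q$ have a tight leg between them. The latter also holds for a part of a plan with prescribed initial and final levels.*

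*Proof.* The constraints are integer bounds on variables and prefix sums, so their matrix is totally unimodular. If two such stops had no tight leg between them, a small amount could be moved from either one to the other without changing the end levels. The point would not be a vertex. ∎

The cost is linear on each polytope, and the true cost is no higher. There are finitely many polytopes. Hence an optimal plan exists, and some optimal plan is integral.

### 5.1 Roomy instances

Moving a whole order to a cheaper period is used in [4, 5], and [4] notes that a capacity bound can prevent it. The next lemma finds two orders that can be merged in either direction. Its non-increasing case is a relative of the $2Q$ lemma of [1].

**Lemma 5.2 (Spilling does not help).** *In a roomy instance, every spilling plan can be turned in polynomial time into a plan with the same stops and legs and no larger cost.*

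*Proof.* Let $j$ be the first stop with overflow $\theta=a_j+x_j-B>0$. We change $x_1,\dots,x_j$ so that $\theta$ becomes zero and no earlier stop overflows. Later levels are unaffected, so repeating this proves the lemma.

First trim stop $j$ by the smaller of its slack and $\theta$. If $\theta$ is still positive, then $x_j=Q$, because $a_j\le B$. Thus $\theta\le Q$ and $a_j>B-Q\ge Q$.

Let $i<j$ be the last stop with $a_i<Q$. While $\theta>0$ and some stop in $[i,j)$ has positive slack, trim it by the smaller of its slack and $\theta$, and recompute $\theta$ and $i$. The affected arrival levels were at least $Q\ge\theta$, so they stay nonnegative. Each step removes the overflow or exhausts the slack of a stop.

Suppose $\theta>0$ at the end. Every stop in $[i,j]$ now buys $0$ or $Q$, and $x_i=Q$ because $a_{i+1}\ge Q>a_i$. Let $r\in(i,j]$ be the next stop that buys $Q$. Replace these two purchases by one purchase of $2Q-\theta\ge Q$ units at the cheaper of the two stops, preferring $r$ in a tie. The cost does not increase, and the overflow disappears. Arrivals in $(r,j]$ fall by $\theta$ and stay nonnegative.

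If the purchase is made at $r$, arrivals in $(i,r]$ fall by $Q$ and stay nonnegative. This always happens when prices are non-increasing. Otherwise $B\ge3Q$, and the levels between $i$ and $r$ rise to at most $a_i+2Q<B$. ∎

**Lemma 5.3 (Few stops).** *A roomy instance has an optimal plan with at most $6n+3$ stops in which any two stops not buying exactly $Q$ have a tight leg between them.*

*Proof.* Take an optimal plan with the fewest stops, at a vertex of its polytope. All purchases are positive, so Observation 5.1 gives the claim about tight legs. By Lemma 5.2, no spilling plan with fewer stops costs at most $\mathrm{OPT}$.

Suppose $v_i=v_j$ with $i<j$. Then $a_j>a_i$, since otherwise stops $i,\dots,j-1$ could be deleted. Likewise $z_j>z_i$, since otherwise stops $i+1,\dots,j$ could be deleted. Each station therefore has at most one empty arrival and one full departure. It follows that at most $2n+1$ stops do not buy exactly $Q$.

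If moreover $x_i=x_j=Q$, then $z_j>z_i+Q$. Otherwise we could buy $2Q$ at stop $i$ and delete stops $i+1,\dots,j$.

Now let consecutive stops $u,u+1$ both buy $Q$. If $z_u\le B-Q$ and $a_{u+1}\ge Q$, they could be merged into the cheaper one. Hence $z_u\in(B-Q,B]$ or $z_{u+1}\in[Q,2Q)$. By the preceding paragraph each alternative occurs at most once per station, so there are at most $2n$ such pairs. The stops buying $Q$ form at most $2n+2$ runs, and so number at most $4n+2$. ∎

**Implications of Lemmas 5.2 and 5.3.** In a roomy instance it suffices to optimize over spilling plans whose legs are shortest nonempty walks. We may also assume $\Delta\le6n+3$, even if no limit is given.

### 5.2 The range $2Q\le B<3Q$

Choose units so that $Q=1$, and set
$$
(\kappa,\delta)=\begin{cases}\left(1,\ \dfrac{\varepsilon}{9\Delta}\right),&B=2,\\[8pt] \left(\dfrac12,\ \min\left\{\dfrac{\varepsilon}{9\Delta},\dfrac{B-2}{4}\right\}\right),&2<B<3.\end{cases}
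$$
Fix a $\delta$-menu. Call a stop *cheap* if its unit price is at most $C$, and *expensive* otherwise. Call a plan *simple* if

1. every leg is a concatenation of at most three menu walks, and
2. every leg that ends at an expensive stop is tight.

We will transform an optimal plan into a simple one. The second condition will prevent rounding errors from being paid for at high prices.

Start with an optimal plan with the fewest stops, so that all purchases are positive. Discounted stops are cheap, because each buys at least one unit and $\mathrm{OPT}\le C$. A leg from a cheap stop to an expensive one starts full, since otherwise we could move some fuel to the cheap stop and save money. Similarly, a leg from an expensive stop to a cheap stop or to $t$ ends empty.

A *bridge* is a maximal run of expensive stops together with its adjoining legs. Thus a bridge begins with a full departure or at the start of the trip, and it ends with an empty arrival. It is *clean* if all its legs are menu walks and each leg ending at one of its expensive stops is tight.

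**Lemma 5.4 (Bridges).** *For each bridge, at least one of the following holds.*

*(a) It begins with a full departure, and a menu walk between its ends has length in $[B-\delta,B]$.*

*(b) It can be replaced by a clean bridge with the same ends and end levels, no more stops, and no larger cost.*

*Proof.* Assume that (a) fails. Consider all replacements with the same ends and end levels and no larger cost, whose stops are regular and expensive. Choose one with the fewest stops and, subject to that, the fewest legs outside the menu. Let $L$ be its length.

Suppose some leg is outside the menu. Replace it by a menu walk that is shorter by an amount in $[0,\delta]$, and let $L'$ be the new total length. If the bridge begins full, then $L\ge B$, so $L'\ge B-\delta$. Since (a) fails, the menu property shows that no walk between its ends has length in $[B-\delta,B]$. Hence $L'>B$ in this case.

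Drive the new route, buying at each stop the old amount or as much of it as fits. Every level is at least its old value, so we finish with some surplus $y\ge0$. The total purchased is $y+L'-B$, or $y+L'$ at the start of the trip. Both exceed $y$. Remove $y$ units from the purchases, latest first. This is feasible because all levels after the last positive purchase are at least the current surplus. We obtain a replacement with fewer legs outside the menu, a contradiction.

Finally, take a minimum-cost vertex for the chosen stops and legs. Its purchases are positive, since the number of stops is minimal. They are below $1$, since the prices exceed $C$ and the cost is at most $C$. By Observation 5.1, the legs between these stops are tight. The leg entering the first of them, if any, starts full. ∎

A *long leg* is a menu walk of true length $B-e$, with $0\le e\le\delta$, that we temporarily count as having length $B$. We call $e$ its *shortfall*. A *draft* is a plan that is feasible under this accounting.

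**Lemma 5.5 (Drafts).** *There is a draft with at most $\Delta$ stops and cost at most $\mathrm{OPT}+\Delta\delta C$ in which every leg is a menu walk and every expensive stop lies in a clean bridge. Its long legs lie outside the bridges.*

*Proof.* Replace each bridge by a long leg or a clean bridge, using Lemma 5.4. Every other leg runs from a cheap stop to a cheap stop or to $t$. If its length $\ell$ is at most $B-\delta$, replace it by a menu walk with length in $[\ell,\ell+\delta]$. Otherwise replace it by a long leg.

In both cases the counted length $\ell'$ satisfies $\ell\le\ell'\le\min\{B,\ell+\delta\}$. Raise the departure level $z$ to $\max\{z,\ell'\}$. At the next stop, if there is one, buy enough to restore its departure level. This adds at most $\delta$ units at unit prices at most $C$. ∎

Removing the long legs and bridges cuts the draft into *blocks* of cheap stops. Each block begins with an empty arrival. Each ends with a full departure, except possibly a last block joined to $t$ by an ordinary leg, which we call *open*.

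For a given block, let $e$ be the shortfall of the long leg entering it. Let $e'$ be the shortfall of the long leg from it to the next block. Either is zero if there is no such leg.

The block *accepts $(f,f')$ at charge $\gamma$* if its purchases can be changed, at extra cost at most $\gamma$, so that it is feasible with first arrival $f$ and last departure $B-f'$. For an open block we take $f'=0$ and require only that the car reach $t$. Every stop must keep its tier, except that at most two discounted stops may be cancelled.

**Lemma 5.6 (Blocks when $B>2$).** *If $2<B<3$, every block accepts $(e,e')$ at charge at most $\frac12+\delta$ times its cost.*

*Proof.* Call stop $u$ *low* if $a_u<\delta$ and *high* if $z_u>B-\delta$. The first stop is low. If no stop is high, the block is open and we simply raise all levels by $e$.

Otherwise define a *climb* to be an inclusion-minimal interval $[i,j]$ of stops with $i$ low and $j$ high. By minimality,
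$$
z_u\le B-\delta\quad(i\le u<j),\qquad a_u\ge\delta\quad(i<u\le j).\tag{1}
$$
In particular, distinct climbs are disjoint.

*Step 1: creating slack.* We claim that a climb can be given total slack at least $2\delta$ while preserving (1), $a_i$ and $z_j$. This takes at most one cancellation and a charge of at most $\frac12+\delta$ times the cost of the climb.

Suppose its total slack is below $2\delta$. It buys more than $B-2\delta\ge2+2\delta$ units, so it has at least three discounted stops. Let $r<r'$ be the first two and $q<q'$ the last two. There are two options.

- Move the purchase of $r'$ to $r$. The departures that rise are those in $[r,r')$, and they stay below $a_i+2+2\delta<2+3\delta\le B-\delta$. The charge is at most $(1+2\delta)\pi_r$.
- Move the purchase of $q$ to $q'$. The arrivals that fall are those in $(q,q']$, and they stay above $z_j-2-2\delta>B-2-3\delta\ge\delta$. The charge is at most $(1+2\delta)\pi_{q'}$.

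Either option creates slack at least $1$. Since $r\ne q'$, the climb costs at least $\pi_r+\pi_{q'}$. The cheaper option proves the claim.

*Step 2: using the slack.* Apply the claim to the first and last climbs, which may coincide. Raise the first arrival of the block by $e$. Trim a total of $e$ from the first climb and a total of $e'$ from the last.

Every level changes by an amount in $[-e',e]$. A departure can rise only before the final stop of the first climb, and none of those stops is high. An arrival can fall only after the initial stop of the last climb, and only if $e'>0$. In that case the block ends with a high stop. A low stop after the last climb would then give a further climb, so by (1) none of the affected stops is low. The block remains feasible. ∎

When $B=2$, a climb may have only two discounted stops, and both options may fail. We use a different argument.

**Lemma 5.7 (Blocks when $B=2$).** *If $B=2$, every block satisfies at least one of the following.*

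*(i) It accepts $(e,e')$ at charge at most its cost.*

*(ii) Both $e$ and $e'$ are positive, and it accepts each of $(e,0)$ and $(0,e')$ by trimming alone.*

*Proof.* Add a surplus $e$ to the first arrival and sweep forward, trimming each stop by the smaller of its slack and the remaining surplus. If no departure exceeds $B$, the block accepts $(e,0)$ by trimming. Indeed, if the block ends full, the absence of overflow forces the surplus to be gone by then.

Otherwise let $j$ be the first stop to overflow, and let $\sigma>0$ be the remaining surplus. All stops up to $j$ now buy $0$ or $1$. Stop $j$ buys $1$ and is reached with more than $1$ unit. Since $e<1$, an earlier stop buys $1$; let $q$ be the last such stop. All arrivals in $(q,j]$ exceed $1$. We may therefore cancel $q$ and buy $2-\sigma$ at $j$. This restores the original departure from $j$ and gives $j$ slack $1-\sigma\ge\delta$. Call this step a *repair*.

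There is also a backward sweep. Reverse the order of the stops and replace $(a_u,z_u)$ by $(B-z_u,B-a_u)$. This preserves purchases and feasibility, and it turns lowering the last departure by $e'$ into raising the first arrival by $e'$.

Suppose the forward sweep needs a repair at $j$. If $e'>0$, follow it with the backward sweep. That sweep either makes a repair before reaching $j$, or uses up its surplus at $j$ at the latest. It therefore leaves the first arrival $e$ unchanged, and the block accepts $(e,e')$. At most two stops are cancelled. Every increased purchase was at least $1$ and is now at most $2$, so (i) holds.

The case in which the backward sweep of the original block needs a repair is symmetric. If neither sweep needs one, then (i) holds when $ee'=0$ and (ii) holds otherwise. ∎

**Lemma 5.8 (Simple plans).** *There is a simple plan of cost at most*
$$
\left(1+\frac{\kappa+\delta}{2}\right)(\mathrm{OPT}+\Delta\delta C).
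$$

*Proof.* Take the draft of Lemma 5.5. Call a block *flexible* if it accepts $(e,e')$ at charge at most $\kappa+\delta$ times its cost. Every other block satisfies Lemma 5.7(ii), so long legs join it to blocks on both sides. In particular, the first and last blocks are flexible.

Number the flexible blocks along the route. Declare *active* either the odd-numbered or the even-numbered ones, whichever class costs less. Let each active block accept its pair $(e,e')$, and leave the other flexible blocks unchanged.

Two consecutive flexible blocks are separated either by a bridge, which needs no change, or by long legs alternating with non-flexible blocks. Exactly one of the two is active.

- If it is the earlier one, let each intermediate block accept $(0,e')$. Every long leg in between now starts with exactly its true length in the tank and ends empty.
- If it is the later one, let each intermediate block accept $(e,0)$. Every long leg in between starts full, and the next block takes in its shortfall.

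A long leg into $t$ needs no change. The result is feasible with the true lengths. The active blocks carry at most half of the cost of the draft, which gives the bound.

Finally, delete the cancelled stops and join their legs. An unchanged block lies between any two active blocks, so at most two consecutive stops are deleted. A stop with a full departure buys a positive amount and is not deleted. Hence the legs ending at expensive stops are unchanged, and the plan is simple. ∎

## 6 The Algorithms

### 6.1 General overview

Both algorithms index their states by rounded cost and store exact fuel levels. The first keeps the *most* fuel per state, which is safe when spilling is allowed. The second keeps the *least* fuel in each narrow range of levels, which preserves room for a discounted order.

Let $\operatorname{dist}(v,w)$ be the length of a shortest nonempty $v$–$w$ walk. The largest amount that a budget $y$ buys at $v$ is $A_v(y)=y/p_2(v)$ if $y\ge Qp_2(v)$, and $A_v(y)=y/p_1(v)$ otherwise.

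**Algorithm 1 (roomy instances).**

1. Put $\eta=\varepsilon C/(2\Delta)$. Use a table $F(k,v,J)$ with integer indices $0\le k\le\Delta$ and $0\le J\le C/\eta+\Delta$. Set $F(0,s,0)=0$ and all other entries to $-\infty$.
2. For $k=0,\dots,\Delta-1$, every finite entry $F(k,v,J)$ at a station $v$, every vertex $w$, and every integer $j\ge0$ with $J+j$ in range, compute
$$a=\min\{B,\ F(k,v,J)+A_v(j\eta)\}-\operatorname{dist}(v,w).$$
If $a\ge0$, replace $F(k+1,w,J+j)$ by its maximum with $a$.
3. Recover a spilling plan from a finite entry $F(k,t,J)$ with least $J$, and convert it by Lemma 5.2.

For the second algorithm we use the units and parameters of Section 5.2. Let $\mathcal L$ be the set of concatenations of one, two or three menu walks with total length at most $B$. Let $\Lambda$ consist of $B$, the multiples of $\delta$ in $[0,B]$, and the lengths of the walks in $\mathcal L$. Write $\lfloor z\rfloor_\Lambda$ for the largest element of $\Lambda$ not exceeding $z$.

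**Algorithm 2 ($2Q\le B<3Q$).**

1. Compute a $\delta$-menu, $\mathcal L$ and $\Lambda$. Set $G(k,v,J,\lambda)=\infty$ for $1\le k\le\Delta$, stations $v$, integers $0\le J\le3/\delta$, and $\lambda\in\Lambda$.
2. Call $\mathrm{Refuel}(1,s,0,0)$.
3. For $k=1,\dots,\Delta$, consider every finite entry $z=G(k,v,J,\lambda)$ and every $v$–$w$ walk in $\mathcal L$ of length $\ell\le z$. If $w=t$, record the resulting plan. If $w$ is a station and $k<\Delta$, call $\mathrm{Refuel}(k+1,w,J,z-\ell)$.
4. Return the cheapest recorded plan.

In both algorithms, each entry keeps a pointer to the transition that produced it.

### 6.2 Auxiliary procedures

**Refuel$(k,v,J,a)$.** For every $\lambda\in\Lambda$ and $\tau\in\{0,1\}$, put
$$
z=\max\{\lambda,a+\tau\},\qquad J'=J+\left\lceil \frac{c_v(z-a)}{\delta C}\right\rceil .
$$
If $z\le B$ and $J'\le3/\delta$, replace $G(k,v,J',\lfloor z\rfloor_\Lambda)$ by its minimum with $z$.

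**Lemma 6.1 (Computing a menu).** *For $Q=1$ and $B<3$, a $\delta$-menu with $O(1/\delta)$ walks per pair can be computed in time polynomial in the input size and $1/\delta$.*

*Proof.* To *thin* a list of walks, discard those longer than $B$ and keep a shortest and a longest one in each cell $[j\delta,(j+1)\delta)$. A closed interval of length $\delta$ containing a point of a cell contains the whole part of the cell on one side of that point. Thinning therefore preserves the menu property.

Start with the thinned lists of single arcs. In each round, add to the list for $(u,v)$ all concatenations of a listed $u$–$w$ walk and a listed $w$–$v$ walk, and thin again. We claim that after $r$ rounds the menu property holds for walks with at most $2^r$ arcs.

For the inductive step, let $I\subseteq(-\infty,B]$ contain $\ell_1+\ell_2$, where $\ell_1,\ell_2$ are the lengths of the two halves of a walk. The interval $I-\ell_2\subseteq(-\infty,B]$ contains $\ell_1$, hence also a listed length $\ell_1'$ for the same pair. Then $I-\ell_1'$ contains $\ell_2$, hence also a listed length $\ell_2'$. Thus $\ell_1'+\ell_2'\in I$.

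In the original integer units a leg has at most $B$ arcs, so $\lceil\log_2B\rceil$ rounds suffice. ∎

Each walk is stored, and output, as an arc or as a pair of pointers to earlier walks. In an acyclic network it expands to a path with fewer than $n$ arcs.

### 6.3 Correctness of the algorithms

Every finite entry represents a feasible partial plan, with spilling in the case of $F$. Its true cost is at most its rounded cost. It remains to show that a good plan survives.

**Algorithm 1.** Round the cost of each stop of an optimal plan up to a multiple of $\eta$. These budgets buy at least the original amounts, and shortest walks are no longer than the original legs. By induction, the corresponding entries of $F$ are at least the original arrival levels. The output therefore costs at most $\mathrm{OPT}+\Delta\eta\le(1+\varepsilon)\mathrm{OPT}$.

**Algorithm 2.** Follow the simple plan of Lemma 5.8.

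*Invariant.* For each stop $i$ there is an index $J_i$ with
$$
\lfloor z_i\rfloor_\Lambda\le G(i,v_i,J_i,\lfloor z_i\rfloor_\Lambda)\le z_i,
\qquad
J_i\,\delta C\le\sum_{u\le i}\pi_ux_u+2i\delta C .
$$

*Reaching stop $i$.* We first show that Refuel is called with a level $a'\in[a_i-\delta,a_i]$, where $a'=a_i$ if stop $i$ is expensive. For $i=1$ this is step 2.

For $i>1$, let $z'$ be the entry given by the invariant for $i-1$. Since $\ell_{i-1}\in\Lambda$ and $\ell_{i-1}\le z_{i-1}$, we have $\ell_{i-1}\le\lfloor z_{i-1}\rfloor_\Lambda\le z'$. So the leg is tried, and $a'=z'-\ell_{i-1}$ lies in the stated range. If stop $i$ is expensive, the leg is tight. Then $z_{i-1}\in\{B,\ell_{i-1}\}\subseteq\Lambda$, so $z'=z_{i-1}$ and $a'=a_i$.

*Refueling at stop $i$.* Take $\lambda=\lfloor z_i\rfloor_\Lambda$, and take $\tau=1$ exactly when the stop is discounted. The resulting level lies in $[\lambda,z_i]$. The purchase lies between $\tau$ and $x_i+a_i-a'$, so it costs at most
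$$\pi_ix_i+\pi_i(a_i-a')\le\pi_ix_i+\delta C.$$
Rounding adds at most $\delta C$. Other updates to the entry can only lower it, and never below $\lambda$.

*The total.* By Lemma 5.8 and $C\le2\,\mathrm{OPT}$, all these rounded costs are at most
$$
\left(1+\frac{\kappa+\delta}{2}\right)(\mathrm{OPT}+\Delta\delta C)+2\Delta\delta C
\le\left(1+\frac\kappa2+9\Delta\delta\right)\mathrm{OPT}
\le\left(1+\frac\kappa2+\varepsilon\right)\mathrm{OPT}.
$$
This is below $3C$, so the indices stay in range and the invariant holds. The last leg is tried for the same reason as the others. A plan within this bound is therefore recorded.

### 6.4 Time complexity analysis

After computing distances, Algorithm 1 makes $O(n^2\Delta^3/\varepsilon^2)$ transitions per value of $C$, and we may assume $\Delta\le6n+3$.

In Algorithm 2, both $\mathcal L$ and $\Lambda$ have $O(n^4/\delta^3)$ elements. There are $O(\Delta n|\Lambda|/\delta)$ entries, each with $O(|\mathcal L||\Lambda|)$ transitions. In both algorithms every stored level is a signed sum of $O(\Delta)$ rationals of polynomial size. We have proved the following.

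**Theorem 6.2.** *If $B\ge3Q$, or if $B\ge2Q$ and prices are non-increasing, the problem has an FPTAS, with or without a stop limit.*

**Theorem 6.3.** *If $B=2Q$, a plan of cost at most $(\frac32+\varepsilon)\mathrm{OPT}$ can be computed in time polynomial in the input size, $\Delta$ and $1/\varepsilon$. If $2Q<B<3Q$, a plan of cost at most $(\frac54+\varepsilon)\mathrm{OPT}$ can be computed in time polynomial in these quantities and $Q/(B-2Q)$.*

### 6.5 An extension for few discounted prices

**Theorem 6.4.** *A roomy instance with $g$ distinct discounted prices can be solved exactly with $n^{O(g)}$ arithmetic operations after computing distances, with or without a stop limit.*

*Proof.* A *position* is an arrival at, or a departure from, a vertex. An *anchor* is an arrival position with level $0$ or a departure position with level $B$. Regard the end of the trip as reaching the arrival anchor at $t$ with at least its level. The anchors cut the plan of Lemma 5.3 into pieces, each with at most one stop that does not buy exactly $Q$.

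We use spilling and shortest legs. A vector $c\in\{0,\dots,6n+3\}^g$ records how many purchases of exactly $Q$ are made at each discounted price. It determines their number and cost. For anchors $\alpha,\omega$ and a position $y$, using only such purchases, define:

- $U(\alpha,y,c)$, the most fuel with which $y$ can be reached from $\alpha$;
- $D(y,\omega,c)$, the least fuel at $y$, at most $B$, that suffices to reach $\omega$ with at least its level.

Both are computed in order of the number of stops. For $U$, a stop maps $a$ to $\min\{B,a+Q\}$ and a leg subtracts its length. For $D$, a stop maps $z$ to $\max\{0,z-Q\}$ and a leg adds its length. Values outside $[0,B]$ are discarded.

The table $U$ gives all pieces that use only purchases of $Q$. For a piece with one other stop, try every station $v$ and all vectors $c,c'$. At $v$, buy the cheapest nonnegative amount that is at least
$$D(\text{departure from }v,\omega,c')-U(\alpha,\text{arrival at }v,c).$$
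This is either the least such amount or $Q$.

Every piece of the optimal plan is matched by a computed piece with the same anchors, the same number of stops and no larger cost. Conversely, computed pieces concatenate to spilling plans. Find a cheapest sequence of them from $s$ to $t$ with at most $\min\{\Delta,6n+3\}$ stops, and apply Lemma 5.2. ∎

## 7 Matching Lower Bounds

Fix a rational $\beta\ge1$ and put $B=\beta Q$. Here $Q$ is a sufficiently large multiple of twice the denominator of $\beta$. Both constructions are acyclic and have no stop limit, and all their numbers have polynomially many bits.

All stations have the same large regular price $R$. By Observation 5.1 we need only consider integral plans. Such a plan either costs at least $R$, or buys $0$ or at least $Q$ at every station.

**Theorem 7.1.** *For fixed $\varepsilon>0$ and $c\ge1$, it is NP-hard to approximate the problem within*

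1. *$2^{n^c}$ if $1\le\beta<2$, even when all stations have the same prices;*
2. *$\frac32-\varepsilon$ if $\beta=2$;*
3. *$\frac54-\varepsilon$ if $2<\beta<3$.*

*This holds in acyclic networks with at most two discounted prices.*

*Proof.* We reduce from Subset Sum, with positive integers $w_1,\dots,w_N$ and target $W$. Build a *corridor* consisting of $N$ successive pairs of parallel arcs, of lengths $1$ and $1+3w_i$, followed by an arc of length $B-N-3W$. Its inner vertices are not stations. The path corresponding to a subset $S$ has length
$$
L=B+3\,(w(S)-W)\ge B-3W,\qquad\text{where } w(S)=\sum_{i\in S}w_i .
$$

A *ramp* is a path of $r$ stations at spacing $h$. The network consists of a ramp starting at $s$, the corridor, a second ramp, and an arc of length $B$ to $t$. With $K$ a large constant, the parameters are:

| Case | $r$ | $h$ | Discounted prices, first ramp | Discounted prices, second ramp |
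|---|---|---|---|---|
| 1 | $2$ | $2Q-B$ | $1,1$ | $1,1$ |
| 2 | $2$ | $1$ | $K,1$ | $1,K$ |
| 3 | $3$ | $(3Q-B)/2$ | $K,1,K$ | $K,1,K$ |

Let $H=(r-1)h$ be the length of a ramp. Then $H+B=rQ$ in cases 1 and 3, and $H+B=rQ+1$ in case 2. In cases 1 and 3 we take $Q$ large enough that $h>3W$.

*Yes-instances.* Take a corridor path with $L=B$. Buy $Q$ at every station, with one extra unit at the last station of each ramp in case 2. Each ramp takes the tank from empty to full. The costs in the three cases are
$$
4Q,\qquad (K+1)(2Q+1),\qquad (4K+2)Q .
$$

*No-instances.* The instance is feasible, but every drivable corridor path has $L\le B-3$. Consider a plan that buys $0$ or at least $Q$ at each station. It leaves the last station full, so its total purchase is
$$
2H+L+B\le2(H+B)-3<2rQ .
$$
Hence some station buys nothing. This is neither $s$ nor the last station.

In cases 1 and 3 it is not an end of the corridor either. The car reaches the entrance with at most $B-h<L$ units, and the exit with at most $B-L<h$ units. In case 1 no station remains, so $\mathrm{OPT}\ge R$. Choosing $R>4Q\cdot2^{n^c}$ proves this case.

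In cases 2 and 3, every station of price $K$ buys, and some ramp skips its only station of price $1$. The first ramp buys at least $H+L$ units. So does the second, since it starts with at most $B-L$ and ends full. Moreover, $H+L\ge rQ-3W$.

One ramp therefore buys at least $rQ-3W$ units at price $K$, and the other buys at least $(r-1)Q$ units at that price. Taking $R>6KQ$ gives
$$
\mathrm{OPT}\ge K\big((2r-1)Q-3W\big).
$$
As $K$ and $Q/W$ grow, the ratio of this bound to the yes-instance cost tends to $(2r-1)/(2r-2)$. This is $3/2$ for $r=2$ and $5/4$ for $r=3$. ∎

**Theorem 7.2.** *For every fixed rational $\beta\ge2$, computing $\mathrm{OPT}$ is NP-hard, even in acyclic networks with non-increasing prices.*

*Proof.* We reduce from Partition, with positive integers $w_1,\dots,w_N$ of total $2W$. Take $Q>8W(N+2)$ and build layers $0,\dots,N+1$. Layers $1,\dots,N$ have two stations each, labeled $\sigma=0$ and $\sigma=1$. The outer layers have one station each, labeled $\sigma=0$, and layer $0$ is $s$.

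Station $\sigma$ of layer $i$ has discounted price $N+2-i+\sigma w_i/Q$. For $i\le N$, it has an arc of length $Q-2\sigma w_i$ to each station of the next layer. The last station has an arc of length $Q+2W$ to $t$.

A route selects the set $S$ of layers in which $\sigma=1$. Its discounted prices $\pi_0,\dots,\pi_{N+1}$ fall by at least $\frac12$ at each step.

The *standard plan* on this route buys $Q$ in layers $0,\dots,N$ and $Q+2\max\{0,W-w(S)\}$ in the last layer. Its arrivals are at most $4W$ and its departures are at most $Q+4W\le B$, so it is feasible. With $A=Q\sum_{i=0}^{N+1}(N+2-i)$, its cost is
$$
A+w(S)+2\max\{0,W-w(S)\}=A+W+|w(S)-W| .
$$
Take $R>A+2W$, so that an optimal integral plan makes no positive regular purchase.

Let $X_i$ be the cumulative purchase of such a plan through layer $i$, and let $X_i^*$ be that of the standard plan on the same route. With $\pi_{N+2}=0$, the cost is $\sum_i(\pi_i-\pi_{i+1})X_i$. If every layer buys, then $X_i\ge X_i^*$ for all $i$, and the standard plan is no worse.

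In general, feasibility gives $X_i\ge X_i^*-4W$ for all $i$. If layer $j\ge1$ buys nothing, then $X_{j-1}=X_j\ge X_{j-1}^*+Q-4W$. The cost then exceeds the standard cost by at least $Q/2-4W\pi_0>0$.

Thus $\mathrm{OPT}=A+W+\min_S|w(S)-W|$, which decides Partition. ∎

## 8 Conclusion

Route choice and an all-units discount are each tractable alone, but their combination is NP-hard for every fixed $B/Q\ge1$. In directed networks, Theorems 6.2, 6.3, 7.1 and 7.2 determine its approximation threshold. The value $2Q$, which bounds the state space on a fixed road in [1], is exactly where constant-factor approximation becomes possible. With arbitrary prices, an approximation scheme requires a tank of size $3Q$.

Several questions remain. Our algorithms apply to undirected networks, but our lower bounds use one-way roads. The lower bounds also use regular prices far above the discounted ones, and the thresholds under a bounded price ratio are open. Finally, for networks with cycles and $2Q\le B<3Q$, we have not removed the polynomial dependence on $\Delta$ when prices are arbitrary.
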